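# RESOLVING THE WEAK EDGES OF AMP ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

An edge of the essential graph of an Andersson–Madigan–Perlman (AMP) Markov equivalence class is *weak* if the chain graphs in the class disagree about it. For acyclic directed graphs, the corresponding edges are resolved by $\lceil\log_2\omega\rceil$ experiments, where $\omega$ bounds the clique number of the skeleton. It is shown here that for AMP chain graphs the number $n$ of variables also matters, through $\lambda=\min\{\omega,\log_2 n\}$. We consider faithful linear Gaussian models and experiments on arbitrarily many variables whose outcome distributions are known exactly. Then $\log_2(\omega\lambda)+12$ experiments, chosen in advance, always identify the chain graph within its class. In the worst case this is optimal to within $\log_2\log_2(2\lambda)+O(1)$ if $n\ge\omega^2$. Among deterministic adaptive strategies it is optimal to within $\log_2\log_2\omega+O(1)$. The main step is to color, with $O(\omega\lambda)$ colors, the weak edges that are not determined by transitivity. The graph of all weak edges has chromatic number at most $\omega(\omega+1)/2$, and this value is attained.

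**1. Introduction.** Conditional independences determine a graphical model only up to Markov equivalence. For acyclic directed graphs (ADGs), the edges left undetermined are the lines of the essential graph, and these form a chordal graph [2]. Hauser and Bühlmann [7] used chordality to prove a conjecture of Eberhardt [5]: if no clique has more than $\omega$ vertices, then $\lceil\log_2\omega\rceil$ experiments orient all these lines, however many variables there are.

Andersson and Perlman [4] showed that an equivalence class of chain graphs (CGs) under the AMP Markov property [3] is also represented by an essential graph. Here a new feature appears, because an *arrow* of the essential graph may be undetermined. For example, the class of $a\to b\leftarrow c$ contains $a\to b-c$ and $a-b\leftarrow c$. Under the causal interpretation of Peña [12], the first graph makes $c$ a cause of $b$, while the second only correlates their errors. Arrows of this kind are called *weak*. Roverato and Studený [14] and Sonntag and Peña [15] studied the operations that turn them into lines, and Peña [13] gave a procedure for finding them.

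The weak lines of an AMP essential graph still form a chordal graph, but the weak lines and weak arrows together need not. This paper asks how far from chordal they can be, and how many experiments are needed to resolve them. We know of no earlier bound specific to chain graphs. General results on correlated errors give $\log_2n+O(\log\log n)$ experiments for $n$ variables, by separating every ordered pair of variables (cf. Hyttinen, Eberhardt and Hoyer [8]; also see [1, 9]).

Let $2\le\omega\le n$ and put

$$\lambda=\min\{\omega,\log_2n\}.\tag{1.1}$$

Let $m(n,\omega)$ be the worst-case number of experiments, fixed in advance, needed to identify a CG within a known class on at most $n$ vertices whose skeleton has clique number at most $\omega$. The model is linear Gaussian and faithful, and each experiment reveals its distribution exactly. Our main result (Theorem 6.1) is that

$$\log_2(\omega\lambda)-\log_2\log_2(2\lambda)-10\ \le\ m(n,\omega)\ \le\ \log_2(\omega\lambda)+12,$$

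where the lower bound requires $n\ge\omega^2$. A slightly weaker lower bound holds for deterministic adaptive strategies. Thus, if $\log_2n\sim\omega^\alpha$ with $\alpha>0$ fixed, the worst-case number of experiments is asymptotic to $(1+\min\{\alpha,1\})\log_2\omega$. If $n$ is polynomial in $\omega$, it is asymptotic to the ADG value $\log_2\omega$.

In Section 3 we compare the parents of the two ends of a weak arrow and bound the chromatic number of the weak edges in terms of $\omega$ alone (Theorem 3.1). Section 4 contains the central argument, a coloring with $O(\omega\lambda)$ colors of the weak edges that matter for identification (Theorem 4.1). This coloring is converted into experiments in Section 5, and the lower bounds are obtained in Section 6. Latent confounders and the remaining gaps are discussed in Section 7.

**2. Graphical terminology.** We follow [4]. A CG is a graph with lines and arrows that is *adicyclic*, that is, has no semi-directed cycle. We write $a\Rightarrow b$ if $a\to b$ or $a-b$. By adicyclicity, if $a$ and $b$ are adjacent and there is a path $a\Rightarrow\cdots\Rightarrow b$ containing an arrow, then $a\to b$. A *triplex* is an induced subgraph $a\Rightarrow b\Leftarrow c$ with at least one arrow. Two CGs are AMP Markov equivalent iff they have the same skeleton and their triplexes occur on the same triples $(\{a,c\},b)$ [3].

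Throughout, $\mathcal G$ is an equivalence class with vertex set $V$, where $|V|\le n$. A set is *complete* if its vertices are pairwise adjacent. The largest size of a complete subset of $A$ is denoted by $\kappa(A)$, and we assume that $\kappa(V)\le\omega$. Chromatic number is denoted by $\chi$.

The *essential graph* $\mathcal G^*$ has the common skeleton. It contains $a\to b$ iff some member of $\mathcal G$ contains $a\to b$ and none contains $a\leftarrow b$; its other edges are lines. An edge of $\mathcal G^*$ is *strong* if it is the same in all members, and *weak* otherwise. So a weak arrow is a line in some member.

Unless another graph is named, chain components and parent sets $\mathrm{pa}(v)$ refer to $\mathcal G^*$. For a chain component $\eta$, let $\mathrm{wp}(\eta)$ be the set of vertices with a weak arrow into $\eta$. We use three results from [4].

- **F1.** $\mathcal G^*\in\mathcal G$ (Theorem 3.2).
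- **F2.** In a nontrivial chain component, either all lines are strong or all are weak, and the component is called *strong* or *weak* accordingly. A weak component is chordal, and its vertices all have the same parents (Proposition 4.1, Lemmas 3.3 and 4.1(a)).
- **F3.** Each vertex of $\mathrm{wp}(\eta)$ is a parent of every vertex of $\eta$ (Lemmas 3.6(c) and 4.1(a)).

We also use the fact that a chordal graph can be properly colored with as many colors as its clique number.

**3. The parents of the ends of a weak arrow.** For $G\in\mathcal G$ and $v\in V$, define

$$P_G(v)=\mathrm{pa}(v)\cap\mathrm{pa}_G(v).$$

LEMMA 3.1. *Let $G,H\in\mathcal G$.*

(a) *Any two vertices of $\mathrm{pa}(v)\setminus P_G(v)$ are joined by a line in $G$.*

(b) *If $a\to b\in\mathcal G^*$ and $a-b\in H$, then $P_H(a)\subseteq P_H(b)$.*

(c) *Let $a\in\mathrm{wp}(\eta)$ be joined by a line in $H$ to some vertex of $\eta$. If $b\in\eta$ and $a\in P_G(b)$, then $P_H(a)\subseteq P_G(b)$.*

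PROOF. (a) Both vertices are joined to $v$ by lines in $G$. If they were nonadjacent, they would form a triplex with $v$ in $\mathcal G^*$ but not in $G$. So they are adjacent, and they lie in one chain component of $G$.

(b) Let $c\in P_H(a)$. If $c$ and $b$ were nonadjacent, then $c\to a-b$ would be a triplex in $H$, while $c\to a\to b$ is not a triplex in $\mathcal G^*$. So they are adjacent, and adicyclicity gives $c\to b$ in both graphs.

(c) Let $a-b'\in H$ with $b'\in\eta$. If $\eta$ is strong, then $a$, $b'$ and $b$ lie in one chain component of $H$, so we may take $b'=b$. Otherwise $\mathrm{pa}(b')=\mathrm{pa}(b)$. In both cases (b) gives $P_H(a)\subseteq\mathrm{pa}(b)$. For $c\in P_H(a)$, the path $c\Rightarrow a\to b$ occurs in $G$, hence $c\to b\in G$. □

THEOREM 3.1. *The graph formed by the weak edges of $\mathcal G^*$ has chromatic number at most $\omega(\omega+1)/2$. For each $\omega\ge2$, equality holds for some $\mathcal G$.*

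PROOF. Sharpness is proved in Section 6. For the upper bound, define the *level* of a chain component $\eta$, and of each of its vertices, to be

$$\ell(\eta)=\min\{\kappa(P_G(b))\mid G\in\mathcal G,\ b\in\eta\}\le\omega-1.$$

Fix $\eta$, let $h=\ell(\eta)$, and let $G$ and $b$ attain the minimum. Let $a\in\mathrm{wp}(\eta)$. If $a\in P_G(b)$, Lemma 3.1(c) gives $P_H(a)\cup\{a\}\subseteq P_G(b)$ for some $H$, so $a$ has level less than $h$. Hence the set $A$ of vertices in $\mathrm{wp}(\eta)$ of level $h$ is contained in $\mathrm{pa}(b)\setminus P_G(b)$. Its vertices are joined by lines in $G$ to $b$ and to each other.

Form $A'\subseteq A$ by retaining only one vertex from each strong component that meets $A$. Let $Q$ be a largest complete subset of $\eta$ if $\eta$ is weak, and let $Q=\{b\}$ otherwise. We claim that

$$|A'|+|Q|\le\omega-h.\tag{3.1}$$

If $A'=\varnothing$, this holds because every vertex of $P_G(b)$ is a parent of all of $Q$. Otherwise choose $a_0\in A'$ with no parent in $A'$. For any other $a\in A'$, the graph $\mathcal G^*$ contains either $a_0\to a$ or a weak line $a_0-a$. By Lemma 3.1(b) and F2, every vertex of $P_G(a_0)$ is a parent of all of $A'\cup Q$. The set $A'\cup Q$ is complete by F3, and $\kappa(P_G(a_0))\ge h$. This proves (3.1).

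Now give each level $h$ its own palette of $\omega-h$ colors. Color the chain components in topological order, using a single color on each strong component. When $\eta$ is reached, at most $|A'|$ colors of its palette occur on $A$. By (3.1) at least $|Q|$ others remain, and these suffice for $\eta$. The total number of colors is $\sum_{h=0}^{\omega-1}(\omega-h)$. □

**4. Coloring the direct weak edges.** A weak arrow $a\to b$ is *direct* if there is no $c$ such that $a\to c\to b$ occurs in $\mathcal G^*$. If there is such a $c$, then $a-b$ occurs in a member of $\mathcal G$ iff $a-c-b$ does, so this arrow needs no separate attention. The *direct weak edges* are the weak lines and the direct weak arrows.

We shall color the vertices so that colors decrease along most weak arrows. Some exceptions are unavoidable, because a directed path of weak arrows can be arbitrarily long even when $\omega=2$.

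DEFINITION 4.1. Process the chain components $\xi$ in reverse topological order, and define an integer $\varphi(\xi)$ and a set $E(\xi)\subseteq\mathrm{wp}(\xi)$ of *exceptional parents* as follows.

(i) For $a\in\xi$, let $x(a)$ be the maximum of $\varphi(\eta)$ over all $\eta$ such that $a\in\mathrm{wp}(\eta)\setminus E(\eta)$. Let $\eta(a)$ attain it, and choose $H_a\in\mathcal G$ in which $a$ is joined by a line to a vertex of $\eta(a)$. If there is no such $\eta$, put $x(a)=0$ and $H_a=\mathcal G^*$. Set
$$P_a=P_{H_a}(a),\qquad S_a=P_a\cup\{a\}.$$

(ii) Call a nonempty set $Q\subseteq\xi$ *admissible* if it is a singleton, or if $\xi$ is weak and $Q$ is complete. Put
$$\varphi(\xi)=\max_{Q\text{ admissible}}\Bigl(4|Q|+\min_{a\in Q}x(a)\Bigr),$$
and let $Q(\xi)$ attain the maximum.

(iii) Let $E(\xi)$ consist of those $p\in\mathrm{wp}(\xi)$ such that $p\notin P_a$ for more than half of the vertices $a\in Q(\xi)$.

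LEMMA 4.1. (a) *The vertices of $E(\xi)$ that have a direct weak arrow into $\xi$ all lie in one chain component.*

(b) *If $\eta=\eta(a)$ is defined, there is a set $Q'\subseteq Q(\eta)$ such that $|Q'|\ge|Q(\eta)|/2$ and $S_a\subseteq P_b$ for all $b\in Q'$.*

PROOF. (a) Let $p,p'$ be two such vertices. By (iii), some $a\in Q(\xi)$ has $p,p'\notin P_a$. By F3 and Lemma 3.1(a), $p$ and $p'$ are adjacent. If $p\to p'\in\mathcal G^*$, then $p\to p'\to b$ occurs for every $b\in\xi$, so $p$ has no direct arrow into $\xi$. The arrow $p\leftarrow p'$ is excluded in the same way. Hence $p-p'\in\mathcal G^*$.

(b) Let $Q'=\{b\in Q(\eta)\mid a\in P_b\}$. This set has the required size because $a\notin E(\eta)$. Now apply Lemma 3.1(c) with $H=H_a$ and $G=H_b$. □

The next lemma is the only place where $n$ enters. Its idea is that a set of small clique number can contain only a few vertices of a large complete set. A large increment in $x$ therefore forces the sets $S_z$ to multiply, for many values of their clique number at once.

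LEMMA 4.2. *For every chain component $\xi$, $\varphi(\xi)\le66\,\omega\lambda$.*

PROOF. Write $r_a=\kappa(S_a)$. For $a\in V$ and $1\le h\le\omega$, define

$$N_a(h)=|\{z\in V\mid S_a\subseteq S_z,\ r_z\le h\}|,\qquad \Psi(a)=\sum_{h=1}^{\omega}\ln(1+N_a(h)).$$

We show by induction, in the order of Definition 4.1, that

$$x(a)\le4\omega(\omega-r_a)\quad\text{and}\quad x(a)\le56\,\Psi(a).\tag{4.1}$$

Both are clear if $x(a)=0$. Otherwise let $Q=Q(\eta(a))$, take $Q'$ from Lemma 4.1(b), and put $u=|Q'|\ge|Q|/2$. By the definition of $\varphi$,

$$x(a)\le4|Q|+x(b)\qquad\text{for all }b\in Q'.\tag{4.2}$$

The set $Q'$ is complete and disjoint from $S_a$, and each of its vertices is adjacent to all of $S_a$. Hence $r_a+u\le\omega$, and $r_b\ge r_a+1$ for $b\in Q'$. The first inequality in (4.1) now follows from (4.2).

For the second, let $b\in Q'$. Since $S_a\subseteq S_b$, every $z$ counted by $N_b(h)$ is counted by $N_a(h)$, so $N_b(h)\le N_a(h)$. Moreover, a given $z$ is counted for at most $h-r_a$ vertices $b\in Q'$. Indeed, these vertices and a largest complete subset of $S_a$ together form a complete subset of $S_z$. Therefore

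$$\sum_{b\in Q'}N_b(h)\le(h-r_a)N_a(h)\qquad(h\ge r_a).$$

Suppose that $r_a\le h\le r_a+u/2$. Then $N_a(h)\ge1$, since $z=a$ is counted. By concavity,

$$\frac1u\sum_{b\in Q'}\ln(1+N_b(h))\le\ln\Bigl(1+\frac{N_a(h)}2\Bigr)\le\ln(1+N_a(h))-\ln\frac43 .$$

There are more than $u/2\ge|Q|/4$ such integers $h$, and none exceeds $\omega$. For the remaining $h$, use $N_b(h)\le N_a(h)$. Since $\frac14\ln\frac43>\frac1{14}$, summation over $h$ yields

$$\Psi(a)\ge\frac{|Q|}{14}+\frac1u\sum_{b\in Q'}\Psi(b).$$

Averaging (4.2) over $Q'$ and applying the induction hypothesis completes the proof of (4.1).

Finally, $\varphi(\xi)\le4\omega+\max_a x(a)$. As $r_a\ge1$, this is at most $4\omega^2$. It is also at most $4\omega+56\,\omega\ln(n+1)\le66\,\omega\log_2n$. □

THEOREM 4.1. *There exist a map $c$ from $V$ to the integers in $[1,66\,\omega\lambda]$ and a partition $V=V_0\,\dot\cup\,V_1$ with the following properties:*

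(a) *If $a-b$ is a weak line, then $0<|c(a)-c(b)|<4\omega$.*

(b) *If $a\to b$ is a direct weak arrow, then either $c(a)>c(b)$ or $a$ and $b$ lie in different parts.*

*In particular, the direct weak edges form a graph of chromatic number at most $132\,\omega\lambda$.*

PROOF. If $\xi$ is strong or trivial, put $c=\varphi(\xi)$ on $\xi$. If $\xi$ is weak, define

$$\delta(a)=\min\{\varphi(\xi)-x(a),\,4\omega\}\ge4\qquad(a\in\xi).$$

A complete set $Q\subseteq\xi$ on which $\delta\le y$ has $|Q|\le y/4$. This is trivial if $y\ge4\omega$, and otherwise it follows from Definition 4.1(ii).

For each $j\ge1$, therefore, the vertices with $2^{j+1}\le\delta(a)<2^{j+2}$ induce a chordal graph of clique number less than $2^j$. Color it properly with integers $o(a)\in[2^j,2^{j+1})$, and put $c(a)=\varphi(\xi)-o(a)$. These ranges are disjoint and $o(a)<\delta(a)\le4\omega$, so (a) holds.

For every component $\xi$ and $a\in\xi$, we now have $x(a)<c(a)\le\varphi(\xi)$. Lemma 4.2 gives the range of $c$. If $a\in\mathrm{wp}(\eta)\setminus E(\eta)$ and $b\in\eta$, then

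$$c(a)>x(a)\ge\varphi(\eta)\ge c(b).$$

It remains to treat the direct weak arrows from exceptional parents. By Lemma 4.1(a), each chain component receives such arrows from at most one other component. Assign the components to $V_0$ or $V_1$ in topological order, placing each in the part opposite to that other component. □

**5. Experiments for Gaussian AMP models.** A nonsingular normal distribution $N(0,\Sigma)$ is AMP Markov for $G$ iff it is generated by a system

$$X=BX+\varepsilon,\qquad\varepsilon\sim N(0,\Omega^{-1}),\tag{5.1}$$

in which $B_{ba}=0$ unless $a\to b\in G$, and $\Omega_{ab}=0$ unless $a=b$ or $a-b\in G$ ([3], Section 5). The system is unique, because $\varepsilon_v=X_v-E(X_v\mid X_{\mathrm{pa}_G(v)})$.

Fix a $\Sigma$ that is *faithful* to $\mathcal G$, that is, has exactly the conditional independences specified by $\mathcal G$. Such matrices exist ([10], Theorem 6.1). Each $G\in\mathcal G$ then has its own system (5.1). In it, $B_{ba}\neq0$ for every arrow $a\to b$. Otherwise $\Sigma$ would be Markov for $G$ with this arrow deleted, and $a$ and $b$ would be conditionally independent given some set.

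An *experiment* with *target* $I\subseteq V$ replaces the equations for $X_I$ by independent standard normal variables, independent of $\varepsilon$, and retains the other equations (cf. [12]). Denote the resulting distribution by $\mathcal L(G,I)$. With $J=V\setminus I$, it is given by

$$X_J=TX_I+(\mathrm{Id}-B_{JJ})^{-1}\varepsilon_J,\qquad T=(\mathrm{Id}-B_{JJ})^{-1}B_{JI}.\tag{5.2}$$

Thus $\mathcal L(G,I)$ determines $T$. The entry $T_{ba}$ is the sum, over the directed paths from $a$ to $b$ with interior in $J$, of the products of their coefficients.

DEFINITION 5.1. The targets $I_1,\dots,I_k$ *resolve* $\mathcal G$ if, for every faithful $\Sigma$, the distributions $\mathcal L(G,I_1),\dots,\mathcal L(G,I_k)$ determine $G\in\mathcal G$. Let $m(n,\omega)$ be the least $k$ such that every class with $|V|\le n$ and $\kappa(V)\le\omega$ is resolved by some $k$ targets. Define $m_{\rm ad}(n,\omega)\le m(n,\omega)$ in the same way, but allow each target to be a deterministic function of $\Sigma$ and the earlier outcomes.

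LEMMA 5.1. *For fixed $\Sigma$ and $I$, the distribution $\mathcal L(G,I)$ depends on $G$ only through the span of the errors $\varepsilon_v$, $v\notin I$, regarded as linear forms in $X$.*

PROOF. The forms $X_J-TX_I$ constitute the unique basis of this span whose coefficient matrix on $X_J$ is the identity. So the span determines $T$. The covariance of these forms under $\Sigma$ is the covariance of the error term in (5.2). □

A target $I$ *cuts* the ordered pair $(a,b)$ if $a\in I$ and $b\notin I$. The next lemma adapts the familiar recovery of ancestral relations by transitive closure [1, 9].

LEMMA 5.2. *A family of targets resolves $\mathcal G$ if it cuts $(a,b)$ for every direct weak arrow $a\to b$, and cuts both $(a,b)$ and $(b,a)$ for every weak line $a-b$.*

PROOF. Let $G,H\in\mathcal G$ give the same outcomes. By symmetry, it suffices to show that each arrow $a\to b$ of $G$ occurs in $H$. Number $V$ so that all arrows of $G$ and of $\mathcal G^*$ point forward. To do so, order the chain components of $G$ topologically, and order each of them compatibly with $\mathcal G^*$. We use induction on the difference between the numbers of $b$ and $a$. Strong arrows need no proof.

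If $G$ has a longer directed path from $a$ to $b$, all its arrows occur in $H$ by induction, so $a\to b\in H$.

If $a\to c\to b$ occurs in $\mathcal G^*$, then $a\Rightarrow c\Rightarrow b$ occurs in both $G$ and $H$. At least one of these two edges is an arrow in $G$, hence in $H$ by induction. Again $a\to b\in H$.

Otherwise the edge is a direct weak edge, so some target cuts $(a,b)$. For this target, $T_{ba}=B_{ba}\ne0$. Thus $H$ has a directed path from $a$ to $b$, and $a\to b\in H$. □

PROPOSITION 5.1. $m(n,\omega)\le\log_2(\omega\lambda)+12$.

PROOF. Let $k=\lceil\log_2(\omega\lambda)\rceil+7$. Since $\lambda\ge\log_2\omega\ge1$, we have $k+1\le11\lambda$. Group the subsets of $\{1,\dots,k\}$ by cardinality, discard each group with fewer than $4\omega$ members, and list the remaining subsets in order of increasing cardinality. The length of the list is at least

$$2^k-4\omega(k+1)\ge84\,\omega\lambda.$$

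With $c$ as in Theorem 4.1, let $f(v)$ be the $c(v)$th set in the list. Use the $k$ targets $I_i=\{v\mid i\in f(v)\}$. They cut $(a,b)$ whenever $f(a)\not\subseteq f(b)$. This is the case if $c(a)>c(b)$, and also if $f(a)$ and $f(b)$ are distinct members of one group.

For a weak line $a-b$, Theorem 4.1(a) shows that $f(a)$ and $f(b)$ are distinct and lie in the same group or in consecutive retained groups. Add two targets, consisting of the vertices whose sets lie in the odd-numbered and in the even-numbered retained groups. Finally, add $V_0$ and $V_1$. These $k+4$ targets satisfy the condition of Lemma 5.2. □

REMARK 5.1. The quantities $r_a$ and $\Psi$ are used only in the analysis. Suppose that $\omega$ is given, together with, for each weak arrow, one member in which it is a line. (Such members are produced by the procedure in [13].) Then the targets can be computed in polynomial time, since the remaining steps require only maximum cliques and colorings of chordal graphs.

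**6. Classes that require many experiments.** An arrow $a\to b$ of an ADG $D$ is *critical* if $\mathrm{pa}_D(a)\subseteq\mathrm{pa}_D(b)$ and $D$ has no other directed path from $a$ to $b$. The graphical part of the following lemma is a special case of feasible merging [15].

LEMMA 6.1. *Let $a\to b$ be critical in the ADG $D\in\mathcal G$, and let $D'$ be obtained by replacing it with $a-b$. Then $D'\in\mathcal G$, and $\mathcal L(D',I)=\mathcal L(D,I)$ unless $I$ cuts $(a,b)$. This edge is a direct weak edge of $\mathcal G^*$.*

PROOF. A semi-directed cycle in $D'$ would yield either a directed cycle or a second directed path from $a$ to $b$ in $D$. If $c$ is adjacent to $a$ but not to $b$, then $a\to c$, so neither graph has a triplex on $(\{c,b\},a)$. If $c$ is adjacent to $b$ but not to $a$, each graph has a triplex on $(\{a,c\},b)$ iff $c\to b$. Thus $D'\in\mathcal G$, and the edge is weak. It is direct because a path $a\to c\to b$ in $\mathcal G^*$ would also occur in $D$.

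Let $\varepsilon$ and $B$ belong to $D$, and put $R=\mathrm{pa}_D(b)\setminus\{a\}$. Since $\mathrm{pa}_D(a)\subseteq R$, the variable $X_b$ is the sum of a linear function of $X_R$ and $\varepsilon_b+B_{ba}\varepsilon_a$. The latter is independent of $X_R$, because $R$ contains no descendant of $a$. It is therefore the error of $b$ in $D'$. The other errors are unchanged, and Lemma 5.1 applies. □

Call a CG $Z$ a *block graph* if each of its chain components, or *blocks*, is complete and has the same parents at all its vertices. For a linear order $<$ on $V$, let $D(<)$ be the ADG obtained by orienting the lines of $Z$ according to $<$. It has the same triplexes as $Z$, so it is equivalent to $Z$.

The following construction uses the deletion method of Erdős [6]. Layered random graphs with unique directed paths were used in a similar way by Pach and Tomon [11], who showed that the cover graphs of uniquely generated posets can have chromatic number of order $\log n$, and no more.

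LEMMA 6.2. *Let $q\ge2$, $1\le r\le q$ and $s\ge1$ be integers, and put $N=\sum_{h=0}^{r-1}(q-h)$. There exist a block graph $Z$, with at most $sq^{29r}$ vertices and clique number at most $sq$, and a subgraph $\Gamma$ of its skeleton, such that:*

(a) *Each edge of $\Gamma$ is critical in some $D(<)$. If $s=1$, this holds for every order $<$ that begins with the two ends of the edge.*

(b) *$\chi(\Gamma)\ge sN/2$, and $\chi(\Gamma)\ge N$ if $s=1$.*

PROOF. Put $t=q^{24r}$, $M=q^3t$ and $d=q^7$. For $h=0,\dots,r-1$, let *layer* $h$ consist of $M$ disjoint blocks, each with $q-h$ *points*. There are $NM\le q^5t\le q^{29r}$ points and at most $q^4t$ blocks. A *link* is a pair $(p,C)$, where $p$ is a point and $C$ is a block in a higher layer. We regard it as an edge between the block of $p$ and $C$ in a multigraph. We first choose a set of links with two properties:

- **L1.** The multigraph has no cycle of length at most $2r-2$, including cycles of length 2.
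- **L2.** For any $t$ points in one layer and any $t$ blocks in a higher layer, some link joins one of the points to one of the blocks.

Choose each link independently with probability $d/t$. For a pair of sets as in L2, the number of links is binomial with mean $dt$. By Chernoff's inequality, it is at most $dt/2$ with probability at most $e^{-dt/8}$. There are at most $(eq^5)^{2t}$ such pairs, and $e^2q^{10}e^{-d/8}<1/4$. So with probability at least $3/4$, every pair has more than $dt/2\ge t$ links.

The expected number of cycles of length $l$ is at most $(q^4t)^l(qd/t)^l=q^{12l}$. The sum over $2\le l\le2r-2$ is at most $2q^{-24}t<t/4$. So with probability at least $3/4$, there are at most $t$ such cycles. Take an outcome in which both events occur, and delete one link from each of these cycles. Then L1 and L2 hold.

A *route* from $p_0$ to $C_l$ is a sequence of links $(p_0,C_1),(p_1,C_2),\dots,(p_{l-1},C_l)$ with $p_i\in C_i$. By L1, at most one route leads from the points of a given block to another given block.

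To obtain $Z$, replace each point by $s$ vertices, its *copies*, and join all vertices within a block by lines. Draw arrows from all copies of $p$ to all vertices of $C$ whenever there is a route from $p$ to $C$. Then $Z$ is a block graph. At most one point of each block supplies parents of $C$, and a complete set meets at most one block in each layer. Hence a complete set whose highest block is in layer $h$ has at most $s(q-h)+sh=sq$ vertices.

Let $\Gamma$ consist of all lines of $Z$, together with the edges from the copies of $p$ to the vertices of $C$ for each link $(p,C)$.

(a) A line becomes critical when its ends come first in their block. Now let $(p,C)$ be a link, $a$ a copy of $p$, and $b\in C$. Take any order in which $b$ is first in $C$, and the copies of $p$ are first in their block, with $a$ last among them. Routes into the block of $p$ extend to $C$, so $\mathrm{pa}_D(a)\subseteq\mathrm{pa}_D(b)$ for $D=D(<)$.

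A second directed path from $a$ to $b$ would end with $c\to b$, where $c\ne a$ is a descendant of $a$ outside $C$. If $c$ were in the block of $a$, it would be a copy of $p$ and so would precede $a$. If it were in another block, there would be a second route from the block of $p$ to $C$. Both are impossible.

(b) An independent set of $\Gamma$ has at most one vertex in each block. By L2, it has $t$ or more vertices in at most one layer. Its size is therefore at most $M+(r-1)t$, so

$$\chi(\Gamma)\ge\frac{sN}{1+(r-1)q^{-3}}.$$

Since $N(r-1)<q^3$, the right side is at least $sN/2$, and it exceeds $N-1$ when $s=1$. □

Taking $q=r=\omega$ and $s=1$, and applying Lemma 6.1, proves the sharpness asserted in Theorem 3.1.

LEMMA 6.3. *Let $Z$ be a block graph, let $\Gamma$ satisfy Lemma 6.2(a), and let $\Sigma$ be faithful to $Z$. If $k$ fixed targets identify every member of the class of $Z$, then $2^k\ge\chi(\Gamma)$. If the second assertion of Lemma 6.2(a) holds, the same is true for $k$ adaptively chosen targets.*

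PROOF. By Lemma 6.1, the ends of each edge of $\Gamma$ must be separated by some fixed target. So $v\mapsto\{i\mid v\in I_i\}$ is a proper coloring of $\Gamma$.

For the adaptive case, we construct the outcomes while maintaining an order $<$ and an initial segment $U_i$ of it, starting with $U_0=V$. When $I_i$ is chosen, let $U_i$ be whichever of $U_{i-1}\cap I_i$ and $U_{i-1}\setminus I_i$ induces the subgraph of $\Gamma$ with larger chromatic number. Rearrange $U_{i-1}$ so that $U_i$ comes first, and report $\mathcal L(D(<),I_i)$.

Later rearrangements take place within $U_i$, and they do not change this outcome. Indeed, the errors of vertices outside $U_i$ are unchanged. For each block $C$, the errors of the vertices in $U_i\cap C$ span the same space as the forms

$$X_v-E(X_v\mid X_{\mathrm{pa}_Z(C)}),\qquad v\in U_i\cap C,$$

whatever their order. Since $U_i$ lies either in $I_i$ or in its complement, Lemma 5.1 applies.

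The chromatic number is at most halved at each step. So if $2^k<\chi(\Gamma)$, then $U_k$ contains an edge of $\Gamma$. Move its ends to the front of the order. No target separates them, so by Lemma 6.1 both $D=D(<)$ and $D'$ agree with all the outcomes. □

THEOREM 6.1. *Let $2\le\omega\le n$ and $\lambda=\min\{\omega,\log_2n\}$. For the faithful linear Gaussian models of Section 5,*

$$\log_2(\omega\lambda)-\log_2\log_2\omega-7\ \le\ m_{\rm ad}(n,\omega)\ \le\ m(n,\omega)\ \le\ \log_2(\omega\lambda)+12 .$$

*If $n\ge\omega^2$, then also*

$$m(n,\omega)\ \ge\ \log_2(\omega\lambda)-\log_2\log_2(2\lambda)-10 .$$

PROOF. The upper bound is Proposition 5.1. For the lower bounds we apply Lemma 6.3. Note that it applies, in both forms, to the complete undirected graph on $\omega$ vertices, with $\chi(\Gamma)=\omega$.

For the first lower bound, let $r=\lfloor\lambda/(29\log_2\omega)\rfloor$. If $r\ge1$, use Lemma 6.2 with $q=\omega$ and $s=1$. There are at most $2^\lambda\le n$ vertices, and

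$$\chi(\Gamma)\ge\frac{r\omega}2\ge\frac{\omega\lambda}{116\log_2\omega}.$$

If $r=0$, the complete graph attains the last of these bounds.

For the second, let $r=\lfloor\lambda/(58\log_2(2\lambda))\rfloor$. If $r\ge2$, use Lemma 6.2 with $q=r$ and $s=\lfloor\omega/r\rfloor$. There are at most $\omega2^{\lambda/2}\le\omega\sqrt n\le n$ vertices, and

$$\chi(\Gamma)\ge\frac{sr^2}4\ge\frac{\omega r}8\ge\frac{\omega\lambda}{928\log_2(2\lambda)}.$$

If $r<2$, the complete graph again attains the last bound. □

The second construction also shows that, for $n\ge\omega^2$, the chromatic number in Theorem 4.1 is best possible up to a factor $O(\log(2\lambda))$.

**7. An extension and open questions.** The argument also applies to linear Gaussian systems (5.1) with latent confounders. Here $B$ is supported on an ADG, correlated errors are represented by bidirected edges, and there is no selection. The independence model is then represented by a partial ancestral graph (PAG) [16].

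COROLLARY 7.1. *For such systems, assumed faithful to their graphs, the bounds of Theorem 6.1 hold for the worst-case number of experiments needed to determine all ancestral relations, given a PAG with at most $n$ vertices and clique number at most $\omega$.*

PROOF. Let $P_v$ be the set of vertices joined to $v$ by an edge of the PAG with an arrowhead at $v$. We use two results of Zhang ([16], Lemmas 4.1 and A.1). The edges with circles at both ends form a chordal graph. Also, if the edge between $a$ and $b$ has a circle at $a$, then $P_a\subseteq P_b$.

Use the components of this chordal graph as weak or trivial components, and the edges $a\circ\!\!\to b$ as weak arrows. Then $P_v$ is constant on components, and $P_a\cup\{a\}\subseteq P_b$ for each weak arrow. So Definition 4.1 can be carried out with these sets $P_a$ and with $E(\xi)=\varnothing$, and Lemma 4.1(b) holds with $Q'=Q(\eta)$. The proofs of Lemma 4.2, Theorem 4.1 and Proposition 5.1 now give targets that cut $(a,b)$ for every edge with a circle at $a$.

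Consider two systems with this PAG and the same outcomes. Let $a\to b$ be an arrow of the first that is the only directed path from $a$ to $b$. The PAG has either a tail or a circle at $a$ on this edge. A tail means that $a$ is an ancestor of $b$ in both systems. For a circle, some target gives $T_{ba}\neq0$, with the same conclusion. Such arrows generate the ancestral relation, so by symmetry the two ancestral relations coincide.

For the lower bounds, read the single line of $D'$ in Lemma 6.1 as a bidirected edge. This graph is Markov equivalent to $D$ ([17], Lemma 1), but $a$ is not an ancestor of $b$ in it. The proof of Lemma 6.3 is unchanged. □

Three questions are left open.

1. The bounds for $m(n,\omega)$ differ by $\log_2\log_2(2\lambda)+O(1)$, which is at most of order $\log\log\log n$. We do not know which is closer to the truth.
2. The gap for $m_{\rm ad}(n,\omega)$ is larger, so it is not settled whether adaptivity saves an unbounded number of experiments in the worst case.
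3. Theorem 4.1 concerns only the direct weak edges. Does the graph of all weak edges have chromatic number $O(\omega\log n)$?
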